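# Shared covariates and the sample size needed to refit a sparse multivariate regression model

Claude

*Autonomous unpublished manuscript*

**Abstract** Once the nonzeros of the coefficient matrix and the precision matrix of a multivariate regression model have been selected, the model is commonly refitted by maximum likelihood. We ask how many observations the refit needs when each of the $q$ responses has at most $p_0$ covariates. If the graph of the precision matrix is $k$-colourable and no covariate is shared, about $kp_0$ suffice. We show that sharing covariates can raise the requirement, and we find by how much. For every design, the estimate exists almost surely when $n\ge\nu_kp_0+3q$, where $\nu_k$ is the larger root of $\nu+1/\nu=k+1$. For every $k\ge3$ this constant is best possible; in particular, the sharp constant for 3-colourable graphs is $2+\sqrt3$. The reason is that the likelihood can diverge as the coefficients tend to infinity while remaining bounded on every bounded set of coefficients. For large $q$ the effect is stronger: there are bipartite graphs of maximum degree $\Delta$ for which $2p_0+3$ observations suffice without sharing, but $(\Delta+1)p_0$ do not suffice with it.

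**Keywords** Chain graph · Maximum likelihood threshold · Multivariate regression · Precision matrix · Profile likelihood

## 1 Introduction

We work with the regression model

$$Y=X\mathcal B+E,\tag{1}$$

in which $Y$ is an $n\times q$ response matrix, $X$ is an $n\times p$ design matrix, and the rows of $E$ are independent $N_q(0,\Omega^{-1})$ vectors. Both parameters are sparse. The $j$th column of $\mathcal B$ vanishes outside a set $s_j$ of at most $p_0$ covariates, and the off-diagonal entries of $\Omega$ vanish outside the edges of a graph $G$. The sets $s_j$ may overlap, as they do when one genetic marker regulates several genes.

Chen and Jiang (2020) developed the two-stage sequential conditional selection (TSCS) procedure for choosing the $s_j$ and $G$. Each of its $\Omega$-steps ends by maximizing the profile likelihood of $\Omega$ under both selected patterns. This presupposes that the maximum exists. We ask how large $n$ must be for that to hold, and whether sharing covariates makes it easier or harder.

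Earlier work on the existence of the maximum likelihood estimate (MLE) falls into two groups. The first restricts $\Omega$ and has no covariates. It includes Buhl (1993), Uhler (2012), Gross and Sullivant (2018), Blekherman and Sinn (2019) and Bernstein et al. (2024). There the MLE fails to exist exactly when the data are annihilated by a nonzero positive semidefinite matrix supported on $G$. Gross and Sullivant showed that one more observation than the degeneracy of $G$ is enough.

The second group allows each response its own covariates, as in the seemingly unrelated regressions of Zellner (1962). Drton and Eichler (2006) studied (1) as a component of a chain graph model and gave the sufficient condition $n\ge q+|\bigcup_js_j|$. Drton et al. (2019) showed that the same count, taken over connected components, is the exact threshold for a bounded likelihood when the zeros are placed in the covariance matrix. This count can be as large as $q(p_0+1)$, and sharing covariates can only lower it.

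In this article, we show that the two patterns interact in a way that neither group suggests. Responses which share covariates can act as latent factors when their coefficients tend to infinity, and this can make the likelihood unbounded. Our contribution has three parts.

1. For a $k$-colourable graph and any design, $n\ge\nu_kp_0+3q$ is sufficient, where
$$\nu_k=\tfrac12\left\{k+1+\sqrt{(k+1)^2-4}\right\}.$$
Thus the product $qp_0$ is replaced by a sum.
2. The constant $\nu_k$ cannot be lowered for any $k\ge3$, although the constant without sharing is $k$.
3. For a fixed graph, sharing costs at most about $p_0$ further observations. When the graph may grow, it can multiply the requirement by an arbitrarily large factor.

Section 2 describes the refitting step and two ways in which it fails. The results are stated in Sect. 3. Section 4 constructs the models which show that they are sharp, and Sect. 5 gives a numerical example. The remaining proofs are in the Appendix.

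## 2 The refitting step and its profile likelihood

We begin with notation. Columns of a matrix are written in bold lowercase, so that $\boldsymbol y_j$ is the $j$th column of $Y$. Let $X(s_j)$ consist of the columns of $X$ indexed by $s_j$, and let $\mathcal X_j$ be their span. Put
$$\mathcal L=\{F\in\mathbb R^{n\times q}:\boldsymbol f_j\in\mathcal X_j\text{ for all }j\}.$$
Let $\mathbb S_G$ be the space of symmetric matrices that vanish at all pairs of distinct nonadjacent vertices of $G$. We identify a symmetric matrix with its quadratic form, which has one variable for each response. "Almost every" refers to Lebesgue measure.

The maximum degree of $G$ is $\Delta$. Its degeneracy $\delta$ is the least integer such that, in some ordering, every vertex has at most $\delta$ later neighbours. For a nonempty vertex set $W$, let $\operatorname{msr}(W)$ be the least $r$ for which there are nonzero vectors $\boldsymbol w_j\in\mathbb R^r$, $j\in W$, with distinct nonadjacent vertices receiving orthogonal vectors. This is the minimum semidefinite rank; see Lovász (1979) and Balla et al. (2020). Define
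$$\rho=\max_W\frac{|W|}{\operatorname{msr}(W)}.$$
A clique has $\operatorname{msr}=1$, and the vectors of a colour class are linearly independent. Hence $\rho$ lies between the clique number and the chromatic number. In particular, $\rho=k$ for a complete $k$-partite graph.

Up to an additive constant, twice the profile log-likelihood is
$$L(\Omega)=n\ln\det\Omega-R(\Omega),\qquad R(\Omega)=\min_{F\in\mathcal L}\operatorname{Tr}[(Y-F)\Omega(Y-F)^\top].$$
The MLE *exists* if $L$ attains its supremum over the positive definite matrices in $\mathbb S_G$. A sufficient condition is that $Y\notin\mathcal L$ and that, for every $c>0$, the set

$$\mathcal K_c=\{\Omega\in\mathbb S_G:\ \Omega\succ0,\ R(\Omega)\le nq,\ \det\Omega\ge c\}\tag{2}$$

is bounded. Indeed, $R$ is continuous and homogeneous, so $L$ is maximized along each ray at the point where $R=nq$, and a bounded $\mathcal K_c$ is compact.

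The familiar cause of failure is an *exact degeneracy*: a matrix $F\in\mathcal L$ and a nonzero $K\succeq0$ in $\mathbb S_G$ with $(Y-F)K=0$. In that case $L(I+TK)\to\infty$ as $T\to\infty$.

There is a second cause. If the coefficients of a response become very large, the direction of its residual tends to a vector of $\mathcal X_j$ and no longer depends on $\boldsymbol y_j$. Residuals of responses with common covariates can then become parallel, whatever the sample size. Large residuals lower the likelihood, but the relations they create among the other responses may raise it by more. The following lemma gives the balance.

**Lemma 1** *Let $M$ be a set of responses. Let $U$ have columns $\boldsymbol u_j\in\boldsymbol y_j+\mathcal X_j$ for $j\in M$ and $\boldsymbol u_j\in\mathcal X_j$ for $j\notin M$. Suppose that $K,K'\in\mathbb S_G$ satisfy:*

(a) *$K\succeq0$, $K\ne0$, $UK=0$ and $\dim\ker K=|M|+e$;*

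(b) *$\operatorname{Tr}(UK'U^\top)=0$, and the form $K'$ restricted to $\ker K$ is positive semidefinite of rank $r'$.*

*If $r'>2e$, then $L$ is unbounded. In particular, taking $K'=0$, condition* (a) *with $e<0$ suffices.*

We end this section with two remarks. (i) The matrix $K$ corresponds to the semidefinite stresses of Bernstein et al. (2024). The use of a second form on the kernel of the first is borrowed from rigidity theory (Connelly and Gortler 2015). (ii) There are finitely many patterns $(s_1,\ldots,s_q,G)$, so a statement about almost every $Y$ holds for all of them simultaneously. Our sufficient conditions therefore apply to patterns selected from the data.

## 3 Theoretical properties of the refitted estimate

The following conditions are used.

**A1** $|s_j|\le p_0$ for all $j$, where $p_0\ge1$.

**A2** $G$ is $k$-colourable, where $k\ge2$.

**A3** The sets $s_j$ are pairwise disjoint and have size $p_0$.

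Conditions A1 and A2 place no restriction on the design or on the overlaps. Condition A3 excludes sharing and serves only for comparison. We first record this baseline.

**Proposition 1**

(i) *Assume A1 and $n\ge\rho p_0+\delta+1$. For every $X$ and almost every $Y$, there is no exact degeneracy, and the likelihood attains a maximum when $\mathcal B$ is confined to any nonempty compact set.*

(ii) *Assume A3. For almost every $(X,Y)$, the MLE exists if $n\ge\rho p_0+\delta+1$, and $L$ is unbounded if $n<\rho(p_0+1)$.*

The next two theorems are the main result.

**Theorem 1** *Assume A1. For every $X$, the MLE exists for almost every $Y$ under any one of the following conditions:*

(i) *A2 holds, $n\ge2p_0$, and*
$$n+\frac{p_0^2}{n}>(k+1)p_0+2(q-1);$$
*both inequalities hold when $n\ge\nu_kp_0+3q$;*

(ii) *$n>(\rho+1)p_0+2(q-1)$;*

(iii) *$n\ge(\Delta+1)(p_0+1)$.*

**Theorem 2** *Let $k\ge3$ and $\nu<\nu_k$, or let $k=2$ and $\nu<5/2$. There is a complete $k$-partite graph with the following property. For every $p_0$, there are supports of size $p_0$ such that, for all $n\le\nu p_0$, almost every $X$ and every $Y$, the function $L$ is unbounded. No covariate is shared by more than three responses.*

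Let $N(G,p_0)$ be the least $N$ such that the MLE exists for almost every $Y$, for all $n\ge N$, all designs and all supports satisfying A1. Put $\nu(G)=\limsup_{p_0\to\infty}N(G,p_0)/p_0$. Combining the three results above gives the following.

**Corollary 1** *Every graph satisfies $\rho\le\nu(G)\le\rho+1$. For every $k\ge3$,*
$$\sup\{\nu(G):G\text{ is }k\text{-colourable}\}=\frac{k+1+\sqrt{(k+1)^2-4}}2.$$

Since $\nu_k-k\to1$, the 1 in the first assertion cannot be replaced by a smaller constant. By Proposition 1, the failure in Theorem 2 occurs only at infinity when $kp_0+\delta+1\le n\le\nu p_0$. In that range it disappears if the shared covariates are replaced by distinct ones, although the number of parameters is unchanged.

The term in $q$ in Theorem 1(i) cannot be replaced by any function of $\Delta$, as the next result shows.

**Theorem 3** *For every $\Delta\ge3$ and $p_0\ge1$, there is a bipartite graph with maximum degree $\Delta$ and degeneracy 2, together with supports of size $p_0$ among $p=(\Delta+1)p_0$ covariates, such that $L$ is unbounded for all $n\le(\Delta+1)p_0$, every $X$ of rank $n$ and every $Y$.*

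Under A3, the same graph needs at most $2p_0+3$ observations. Thus the elementary bound in Theorem 1(iii) has the right coefficient even for very sparse bipartite graphs. Under the growth conditions of Chen and Jiang (2020), the true model satisfies that bound for large $n$, so its refit is well defined.

We outline the proof of Theorem 1(i). The main step bounds the probability that a given extreme $\Omega$ fits the data.

**Lemma 2** *Let $\dim\mathcal X_j=p_0$ for all $j$, and let $Y$ have independent $N(0,1)$ entries. For positive definite $\Omega\in\mathbb S_G$, put*
$$a=\ln\det(I+\Omega),\qquad b=\ln\det(I+\Omega^{-1}),\qquad\Phi=-2\ln \mathrm E\,e^{-R(\Omega)/2}.$$

(i) *Under A2 and $n\ge2p_0$, we have $\Phi\ge(n-kp_0)a-p_0(1-p_0/n)b$.*

(ii) *In general, $\Phi\ge(n-\rho p_0)a-p_0b-C$, where $C$ does not depend on $\Omega$.*

Here $a$ measures the gain from small residual variances and $b$ the cost of large ones. Since $a-b=\ln\det\Omega$, we have $b\le a-\ln c$ on $\mathcal K_c$. The probability therefore decays exponentially in $a$, and a covering argument shows that $\mathcal K_c$ is bounded.

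Two matters are left open. For $k=2$, our results place the supremum in Corollary 1 only between $5/2$ and $(3+\sqrt5)/2\approx2.618$. We also do not determine $\nu(G)$ for every individual graph.

## 4 Models with an unbounded likelihood

This section proves Theorems 2 and 3. The responses in $M$ are called main and the others auxiliary.

**Lemma 3** *Let $\boldsymbol v_1,\ldots,\boldsymbol v_N\in\mathbb R^d$, with $N\ge d$ and any $d$ of them linearly independent. Suppose that $nd\le Np_0$. For almost all $n\times p_0$ matrices $X_1,\ldots,X_N$, every $n\times d$ matrix can be written as $\sum_i\boldsymbol u_i\boldsymbol v_i^\top$ with $\boldsymbol u_i$ in the column space of $X_i$.*

*Proof* The assertion says that a matrix depending linearly on the $X_i$ has full row rank, so one example is enough. Cut the first $nd$ terms of the periodic sequence $1,\ldots,N,1,\ldots$ into $n$ runs of length $d$. Each run has distinct entries, and each index occurs at most $p_0$ times in all. Give $X_i$ the $h$th coordinate vector of $\mathbb R^n$ as a column whenever $i$ occurs in run $h$. Each row of the target matrix can then be matched separately. ∎

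### Construction I (proof of Theorem 2)

Let $k\ge3$. Take integers $1\le\ell\le m$ and put $r=m+1$. For $\boldsymbol w\in\mathbb R^r$, let $\bar{\boldsymbol w}$ consist of its first $r-\ell$ coordinates.

There are $|M|=kr-\ell$ main responses, each with its own support, a variable $\theta_j$ and a vector $\boldsymbol w_j\in\mathbb R^r$. Colour 1 receives the first $r-\ell$ coordinate vectors. Each other colour receives an orthonormal basis.

Choose these bases so that any $r-\ell$ of the $\bar{\boldsymbol w}_j$ are independent. Generic bases will do, because each determinant involved is analytic on the connected group $SO(r)^{k-1}$. It is not identically zero, since the vectors concerned can be rotated, up to sign, onto the first $r-\ell$ coordinate vectors.

There are also $m$ triples of auxiliary responses, with variables $\phi_i,\psi_i,\zeta_i$ of colours 1, 2, 3 respectively. The members of a triple have a common support, disjoint from all other supports. Choose $\boldsymbol v_1,\ldots,\boldsymbol v_m\in\mathbb R^r$ with $\bar{\boldsymbol v}_i=0$ and any $\ell$ of them independent. Let $G$ join all responses of different colours.

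Suppose that

$$\frac n{p_0}\le\min\left\{\frac m\ell,\ \frac{|M|}{r-\ell}\right\}.\tag{3}$$

For almost every $X$ and every $Y$, Lemma 3 gives $\boldsymbol u_j\in\boldsymbol y_j+\mathcal X_j$ with $\sum_{j\in M}\boldsymbol u_j\bar{\boldsymbol w}_j^\top=0$. Applied to the last $\ell$ coordinates, it then gives $\boldsymbol u_i'$ in the covariate space of triple $i$ with

$$\sum_{j\in M}\boldsymbol u_j\boldsymbol w_j^\top+\sum_{i=1}^m\boldsymbol u_i'\boldsymbol v_i^\top=0.\tag{4}$$

Complete $U$ by assigning the column $\boldsymbol u_i'$ to all members of triple $i$. By (4), the form
$$K_0=\Big\|\sum_{j\in M}\theta_j\boldsymbol w_j+\sum_i\phi_i\boldsymbol v_i\Big\|^2$$
vanishes on the rows of $U$. Its only terms not allowed by $G$ are the products $\phi_i\phi_l$, $i\ne l$.

To cancel them, let $\Gamma$ be the Gram matrix of the $\boldsymbol v_i$, let $P_\pm=(1+\|\Gamma\|)I\pm\Gamma/2\succ0$, and define the form

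$$K=K_0+P_-(\boldsymbol\phi-\boldsymbol\psi)+P_+(\boldsymbol\psi-\boldsymbol\zeta)+P_-(\boldsymbol\zeta-\boldsymbol\phi),\tag{5}$$

where $P(\boldsymbol z)=\boldsymbol z^\top P\boldsymbol z$. Its diagonal blocks for $\boldsymbol\phi$, $\boldsymbol\psi$ and $\boldsymbol\zeta$ are $\Gamma+2P_-$, $P_-+P_+$ and $P_++P_-$. All three are multiples of $I$. Hence $K\in\mathbb S_G$, $K\succeq0$ and $UK=0$.

The kernel of $K$ is given by $\boldsymbol\phi=\boldsymbol\psi=\boldsymbol\zeta$ and $r$ further independent equations. Its dimension is $|M|+m-r=|M|-1$, so $L$ is unbounded by Lemma 1.

Now let $\ell\to\infty$ with $m/\ell\to\nu_k$. The second ratio in (3) tends to $(k\nu_k-1)/(\nu_k-1)=\nu_k$. Both ratios thus exceed $\nu$ for a suitable fixed pair $(\ell,m)$, which proves the theorem for $k\ge3$.

For $k=2$, take $r=2m+1$ and give both colours generic orthonormal bases, so that $|M|=2r$. Replace the triples by pairs $\phi_i,\psi_i$. Condition (3) again yields (4). Put $K=\|\boldsymbol\phi-\boldsymbol\psi\|^2$, for which $e=m$.

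Obtain $K'$ from $K_0$ by changing one factor $\phi_i$ to $\psi_i$ in every product of two distinct variables of colour 1. Then $K'\in\mathbb S_G$. It agrees with $K_0$ on $\ker K$, which contains the rows of $U$. Lemma 1 applies with $r'=r>2e$. As $\ell\to\infty$ with $m/\ell\to5/2$, both ratios in (3) tend to $5/2$. ∎

The form (5) also shows that a term of order $q$ is needed in Theorem 1(i). Let $p_0=1$ and let $X$ be invertible of order $n$. Take $n$ triples with $\boldsymbol u_i'=\boldsymbol x_i$, and $n+1$ main responses of colour 2 with $\boldsymbol u_j=\boldsymbol y_j$. Let the $\boldsymbol w_j$ be the coordinate vectors of $\mathbb R^{n+1}$, and solve (4) for the $\boldsymbol v_i$. Again $e=-1$, so $L$ is unbounded on a 3-colourable graph with $q=4n+1$.

### Construction II (proof of Theorem 3)

Divide the covariates into blocks $0,1,\ldots,\Delta$ of size $p_0$, and write $\boldsymbol x_{ih}$ for the $h$th covariate of block $i$. Take $2\Delta p_0+1$ main responses, with variables $\theta_j$, all supported on block 0. Since $X$ has rank $n$, we can choose
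$$\boldsymbol u_j=\sum_{i=1}^\Delta\sum_{h=1}^{p_0}c_{jih}\boldsymbol x_{ih}\in\boldsymbol y_j+\mathcal X_j .$$
The auxiliary responses will compute the inner sums. Those carrying the block index $i\ge1$ are supported on block $i$.

For every $(j,i,h)$, introduce four variables $\phi,\phi',\psi,\psi'$, and join each of the first two to each of the last two. With $c=c_{jih}$, add to $K$ the form
$$(\psi-\phi-c\phi')^2+(\psi'-c\phi+\phi')^2 .$$
The product $\phi\phi'$ cancels, so this form is supported on the 4-cycle. For $h=1$, add $\phi^2$ as well. For every $(j,i)$, introduce further variables $\zeta_{ji1},\ldots,\zeta_{ji\Delta}$, supported on block $i$.

To *tie* a set of variables, make them the leaves of a tree of maximum degree at most 3, whose other vertices are new responses with the same support. Add to $K$ the squared difference along each edge of the tree. We tie:

- the variables $\phi'_{jih}$, $j\in M$, for each $(i,h)$;
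- $\psi_{jih}$ and $\phi_{ji,h+1}$, for each $(j,i)$ and $h<p_0$;
- $\psi_{jip_0}$ and $\zeta_{ji1},\ldots,\zeta_{ji\Delta}$, for each $(j,i)$.

A vector of $\ker K$ is specified freely by the $\theta_j$ and by the common values $\tau_{ih}$ of the $\phi'_{jih}$. Thus $e=\Delta p_0$. On the kernel, $\zeta_{jil}=\sum_hc_{jih}\tau_{ih}$. Define the auxiliary columns of $U$ by substituting $\boldsymbol x_{ih}$ for $\tau_{ih}$. They lie in the required covariate spaces, and $UK=0$.

Next join $\theta_j$ to each $\zeta_{jii}$, join $\zeta_{jil}$ to $\zeta_{jli}$ for $i\ne l$, and put
$$K'=\sum_{j\in M}\Big\{\theta_j^2-2\theta_j\sum_i\zeta_{jii}+\sum_{i,l}\zeta_{jil}\zeta_{jli}\Big\}.$$
On $\ker K$ this equals $\sum_j(\theta_j-\sum_{i,h}c_{jih}\tau_{ih})^2$. It vanishes on the rows of $U$ and has rank $|M|>2e$ on the kernel. Lemma 1 shows that $L$ is unbounded.

The main vertices have degree $\Delta$, and the others have degree at most 3. The edges outside the trees form disjoint 4-cycles, stars and single edges, so we can 2-colour the vertices properly with respect to those edges. Subdivide each tree edge once if its ends have the same colour, and twice otherwise. The argument above applies equally to the subdivided trees, and the graph is now bipartite. Deleting the subdivision vertices first shows that its degeneracy is 2. ∎

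## 5 A numerical example

Take $k=3$, $\ell=1$ and $m=4$ in Construction I. The graph is complete tripartite with classes of sizes 8, 9 and 9, so $q=26$ and $\delta=17$. With $p_0=100$, the shared pattern uses 1800 covariates. The following statements hold for almost all data.

| Supports | Conclusion | Sample size | Source |
|---|---|---|---|
| Disjoint | MLE exists | $n\ge318$ | Proposition 1(ii) |
| Shared | No exact degeneracy | $n\ge318$ | Proposition 1(i) |
| Shared | Likelihood unbounded | $n\le350$ | Condition (3) |
| Any under A1 | MLE exists | $n\ge427$ | Theorem 1(i) |
| Shared | MLE exists | $n\ge1826$ | Drton and Eichler (2006) |

For $318\le n\le350$, the shared model has a maximizer in $\Omega$ for every $\mathcal B$, and a maximizer in $\mathcal B$ for every $\Omega$. Every step of an alternating algorithm is therefore well defined, yet the supremum of the likelihood is infinite.

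## Appendix: Technical details

The matrix inequalities used below are in Horn and Johnson (2013). The letter $C$ denotes constants that do not depend on $\Omega$, $T$ or $h$.

**Proof of Lemma 1** Let $\lambda$ be the smallest positive eigenvalue of $K$. Put
$$K_T=K+T^{-1}K'+(1+2\|K'\|^2/\lambda)T^{-2}I .$$
Split $\mathbb R^q$ into the range and the kernel of $K$. For large $T$, the first diagonal block of $K_T$ is at least $\lambda I/2$, and the off-diagonal block has norm at most $\|K'\|/T$. The Schur complement is therefore at least $T^{-1}K'|_{\ker K}+T^{-2}I$. Hence $K_T\succ0$ and
$$\det K_T\ge C^{-1}T^{r'-2(|M|+e)}.$$

Let $S$ be diagonal with entries $T$ on $M$ and 1 elsewhere. Then $\Omega_T=SK_TS\in\mathbb S_G$ and $\det\Omega_T\ge C^{-1}T^{r'-2e}\to\infty$.

Let $Z$ have columns $\boldsymbol u_j$ on $M$ and $\boldsymbol y_j+T\boldsymbol u_j$ elsewhere, so that $Y-Z\in\mathcal L$. We have $ZS=TU+Y_0$, where $Y_0$ is $Y$ with its columns in $M$ set to zero. Since $UK=0$ and $\operatorname{Tr}(UK'U^\top)=0$,
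$$R(\Omega_T)\le\operatorname{Tr}[(TU+Y_0)K_T(TU+Y_0)^\top]=O(1).$$
Thus $L(\Omega_T)\to\infty$. ∎

**Proof of Proposition 1** We first bound the dimension of the set of matrices $K\succeq0$ in $\mathbb S_G$ of rank $r$. Order the vertices so that each has at most $\delta$ later neighbours. Let $J$ index the $r$ rows that are not in the span of earlier rows.

The set $J$ and the entries $K_{jl}$ with $j\in J$ and $l\ge j$ determine $K$, row by row. A row in $J$ is completed by symmetry. A row $j\notin J$ equals $K_{jJ'}K_{J'J'}^{-1}K_{J'\cdot}$, where $J'=\{i\in J:i<j\}$. Consequently, the semialgebraic set of such $K$ with trace 1 has dimension at most $r(\delta+1)-1$. Moreover, $W=\{j:K_{jj}>0\}$ satisfies $|W|\le\rho r$.

(i) Fix $r$ and $W$. For given $K$ and $(\boldsymbol f_j)_{j\in W}$, the equation $(Y-F)K=0$ defines an affine space of codimension $nr$. These spaces form a semialgebraic family with at most
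$$r(\delta+1)-1+p_0\rho r<nr$$
parameters, so their union is null. Outside the finitely many such unions, compactness gives $\operatorname{Tr}[(Y-F)\Omega(Y-F)^\top]\ge\epsilon\operatorname{Tr}\Omega$, with $\epsilon>0$ uniform over any compact set of $F$. This implies that the maximum is attained.

(ii) Put $A_j=[\boldsymbol y_j,X(s_j)]$. For unit vectors $\boldsymbol c_j\in\mathbb R^{p_0+1}$, let $U_c$ have columns $A_j\boldsymbol c_j$. Under A3, the linear map from the data to $U_c$ is onto, so $U_cK=0$ has codimension $nr$. Each $\boldsymbol c_j$, $j\in W$, contributes $p_0$ parameters.

The count in (i) and compactness now show that, for almost all data, $\operatorname{Tr}(U_cKU_c^\top)\ge\epsilon\operatorname{Tr}K$ for all $c$ and all $K\succeq0$ in $\mathbb S_G$. Every $Y-F$ equals $U_cS$ for some $c$ and some diagonal $S\succeq I$. Taking $K=S\Omega S$ gives $R(\Omega)\ge\epsilon\operatorname{Tr}\Omega$, so the sets (2) are bounded.

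For the converse, take $W$ and $\boldsymbol w_j\in\mathbb R^r$ with $|W|=\rho r$. Consider the matrices $\boldsymbol z\boldsymbol w_j^\top$, where $j\in W$ and $\boldsymbol z$ is a column of $A_j$. There are more than $nr$ of them, so they are linearly dependent. Whether a given one lies in the span of the others is the same for almost all data. By symmetry among the columns of $A_j$, it depends only on $j$.

A generic linear relation therefore has the form $\sum_{j\in W'}t_j(\boldsymbol y_j-\boldsymbol f_j)\boldsymbol w_j^\top=0$, with $W'$ nonempty and all $t_j\ne0$. The Gram matrix of the $t_j\boldsymbol w_j$, extended by zeros, gives an exact degeneracy. ∎

**Proof of Lemma 2** For $A\succ0$, let $D(A)$ be the determinant of the form $F\mapsto\operatorname{Tr}(FAF^\top)$ on $\mathcal L$, in an orthonormal basis. Put
$$g(t)=\ln D\{\Omega(I+\Omega)^t\},\qquad d=\sum_j\ln(1+\omega_{jj}).$$

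Consider the function $\exp\{-\frac12\operatorname{Tr}[(Y-F)\Omega(Y-F)^\top]\}$. Its integral over $F\in\mathcal L$ is $(2\pi)^{qp_0/2}D(\Omega)^{-1/2}e^{-R(\Omega)/2}$. Its expectation over $Y$ is
$$e^{-na/2}\exp\{-\tfrac12\operatorname{Tr}[F\Omega(I+\Omega)^{-1}F^\top]\}.$$
Fubini's theorem gives

$$\Phi=na-\{g(0)-g(-1)\}.\tag{6}$$

We bound the expression in braces in two ways.

*First bound.* We have $D(A)\ge(\det A)^{p_0}$, a block form of Oppenheim's inequality. To see this, eliminate the blocks $\mathcal X_1,\ldots,\mathcal X_q$ in turn. The $j$th Schur complement is the form
$$\boldsymbol f_j\mapsto\min\{\operatorname{Tr}(FAF^\top):\boldsymbol f_i\in\mathcal X_i\ (i<j),\ \boldsymbol f_i=0\ (i>j)\}.$$
Letting the earlier columns range over all of $\mathbb R^n$ lowers it to $\pi_j\|\boldsymbol f_j\|^2$, where $\pi_j$ is the $j$th pivot of $A$. The inequality follows since $\prod_j\pi_j=\det A$.

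Hence $g(-1)\ge-p_0b$. Hadamard's inequality gives $g(0)\le p_0d$. Therefore

$$g(0)-g(-1)\le p_0d+p_0b.\tag{7}$$

*Second bound.* Assume A2. Let $W$ be a colour class, and let $d_W$ be its contribution to $d$. The matrix $\Omega_{WW}$ is diagonal. Put
$$A=(\Omega+\Omega^2)_{WW},\qquad\Lambda=\Omega_{WW}+\Omega_{WW}^2,\qquad H=\Lambda^{-1/2}A\Lambda^{-1/2}.$$
Since $A-\Lambda=\Omega_{WW^c}\Omega_{W^cW}$, we have $H\succeq I$.

The matrix $Q=\Omega_{WW}^{-1/2}(\Omega^{1/2})_{W\cdot}$ has orthonormal rows, and
$$A=\Omega_{WW}^{1/2}Q(I+\Omega)Q^\top\Omega_{WW}^{1/2}.$$
By interlacing, restricting a form that is at least $I$ to a subspace cannot increase its determinant. Applied to $I+\Omega$, this gives $\ln\det H\le a-d_W$.

Let $D_W$ be the analogue of $D$ for the columns in $W$. Rescaling columns preserves the spaces $\mathcal X_j$, so $D_W(A)=(\det\Lambda)^{p_0}D_W(H)$. Interlacing, now applied to $H\otimes I_n$, gives $D_W(H)\le(\det H)^n$. Thus
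$$\ln D_W(A)\le2p_0d_W+n(a-d_W).$$
Summing over the colour classes and using Fischer's inequality, we obtain $g(1)\le2p_0d+n(ka-d)$.

The Cauchy–Binet formula, in an eigenbasis of $\Omega\otimes I_n$, writes $e^{g(t)}$ as a nonnegative combination of exponentials in $t$. Hence $g$ is convex, and

$$g(0)-g(-1)\le\frac{g(1)-g(-1)}2\le p_0d+\frac n2(ka-d)+\frac{p_0}2b.\tag{8}$$

Add (7) and (8) with weights $1-2p_0/n$ and $2p_0/n$. The terms in $d$ cancel, leaving
$$g(0)-g(-1)\le kp_0a+p_0(1-p_0/n)b.$$
Together with (6), this proves (i).

For (ii), by (6) and (7) it suffices to show that $d\le\rho a+C$. Label the vertices so that $\omega_{11}\ge\cdots\ge\omega_{qq}$, and let $\lambda_1\ge\cdots\ge\lambda_q\ge1$ be the eigenvalues of $I+\Omega$.

The correlation matrices supported on the subgraph induced by $\{1,\ldots,i\}$ form a compact set, and each has rank at least $\lceil i/\rho\rceil$. Their $\lceil i/\rho\rceil$th largest eigenvalues are therefore at least some $\epsilon>0$ depending only on $G$. Rescaling and interlacing give $\lambda_{\lceil i/\rho\rceil}\ge\epsilon(1+\omega_{ii})$. Hence
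$$d\le C+\sum_{i=1}^q\ln\lambda_{\lceil i/\rho\rceil}\le C+\int_0^{\rho q}\ln\lambda_{\lceil t/\rho\rceil}\,dt=C+\rho a.\qquad∎$$

**Proof of Theorem 1** In every case $n>p_0$, so almost every $Y$ lies outside $\mathcal L$. It remains to show that the sets (2) are bounded.

(i), (ii) Enlarging the $\mathcal X_j$ only enlarges $\mathcal K_c$, so we may assume that $\dim\mathcal X_j=p_0$. We may also give $Y$ independent standard normal entries, as this law has the same null sets as Lebesgue measure. Set
$$\gamma=n-(k+1)p_0+p_0^2/n\ \text{ in case (i)},\qquad\gamma=n-(\rho+1)p_0\ \text{ in case (ii)}.$$
By assumption, $\gamma>2(q-1)$.

Fix $c>0$. For an integer $h\ge1$, let $\mathcal S_h$ consist of the positive definite $\Omega\in\mathbb S_G$ with $\det\Omega\ge c$ and $h\le a<h+1$. On this set $b\le a-\ln c$, so Lemma 2 gives $\Phi\ge\gamma h-C$. The logarithms $\alpha_i$ of the eigenvalues of $\Omega$ satisfy $\sum_i|\alpha_i|\le a+b\le2h+C$.

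On the cone of all positive definite matrices, use the metric $\max_i|\ln\lambda_i(\Omega^{-1}\Omega')|$ and the measure $(\det\Omega)^{-(q+1)/2}d\Omega$. Both are invariant under congruence, so balls of equal radius have equal measure. In the coordinates $\alpha_i$, the measure has density proportional to
$$\prod_{i<j}2\sinh\frac{|\alpha_i-\alpha_j|}2\le\exp\Big\{\frac{q-1}2\sum_i|\alpha_i|\Big\};$$
this follows from the usual eigenvalue Jacobian (Muirhead 1982).

Take a maximal 1-separated subset $\mathcal N_h$ of $\mathcal S_h$. The open balls of radius $1/2$ about its points are disjoint and lie in a region $\sum_i|\alpha_i|\le2h+C$. Hence $|\mathcal N_h|\le Ch^qe^{(q-1)h}$.

If $\Omega\in\mathcal K_c\cap\mathcal S_h$, some $\Omega'\in\mathcal N_h$ satisfies $\Omega'\preceq3\Omega$, and then $R(\Omega')\le3nq$. Markov's inequality and a union bound give
$$P\{R(\Omega')\le3nq\text{ for some }\Omega'\in\mathcal N_h\}\le Ch^qe^{(q-1-\gamma/2)h}.$$
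This is summable in $h$. By the Borel–Cantelli lemma, $\mathcal K_c$ almost surely meets only finitely many $\mathcal S_h$, and so is bounded. Apply this with $c=1,1/2,1/3,\ldots$

For the last assertion of (i), regard $\gamma$ as a function of $n$. It vanishes at $\nu_kp_0>2p_0$ and has derivative at least $3/4$ beyond that point. Thus $n\ge\nu_kp_0+3q$ gives $\gamma\ge9q/4>2(q-1)$.

(iii) Let $\eta_j$ be the distance from $\boldsymbol y_j$ to the span of the neighbouring responses and of the covariates of $j$ and its neighbours. This span has dimension less than $n$, so $\eta_j>0$ for almost every $Y$. Since $\Omega\succeq\boldsymbol\omega_j\boldsymbol\omega_j^\top/\omega_{jj}$,
$$R(\Omega)\ge\min_{F\in\mathcal L}\frac{\|(Y-F)\boldsymbol\omega_j\|^2}{\omega_{jj}}\ge\eta_j^2\,\omega_{jj}.$$
All diagonal entries are therefore bounded on $\mathcal K_c$. ∎

## References

Balla, I., Letzter, S., Sudakov, B. (2020). Orthonormal representations of $H$-free graphs. *Discrete & Computational Geometry*, *64*, 654–670.

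Bernstein, D. I., Dewar, S., Gortler, S. J., Nixon, A., Sitharam, M., Theran, L. (2024). Maximum likelihood thresholds via graph rigidity. *The Annals of Applied Probability*, *34*, 3288–3319.

Blekherman, G., Sinn, R. (2019). Maximum likelihood threshold and generic completion rank of graphs. *Discrete & Computational Geometry*, *61*, 303–324.

Buhl, S. L. (1993). On the existence of maximum likelihood estimators for graphical Gaussian models. *Scandinavian Journal of Statistics*, *20*, 263–270.

Chen, Z., Jiang, Y. (2020). A two-stage sequential conditional selection approach to sparse high-dimensional multivariate regression models. *Annals of the Institute of Statistical Mathematics*, *72*, 65–90.

Connelly, R., Gortler, S. J. (2015). Iterative universal rigidity. *Discrete & Computational Geometry*, *53*, 847–877.

Drton, M., Eichler, M. (2006). Maximum likelihood estimation in Gaussian chain graph models under the alternative Markov property. *Scandinavian Journal of Statistics*, *33*, 247–257.

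Drton, M., Fox, C., Käufl, A., Pouliot, G. (2019). The maximum likelihood threshold of a path diagram. *The Annals of Statistics*, *47*, 1536–1553.

Gross, E., Sullivant, S. (2018). The maximum likelihood threshold of a graph. *Bernoulli*, *24*, 386–407.

Horn, R. A., Johnson, C. R. (2013). *Matrix analysis* (2nd ed.). Cambridge: Cambridge University Press.

Lovász, L. (1979). On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, *25*, 1–7.

Muirhead, R. J. (1982). *Aspects of multivariate statistical theory*. New York: Wiley.

Uhler, C. (2012). Geometry of maximum likelihood estimation in Gaussian graphical models. *The Annals of Statistics*, *40*, 238–261.

Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. *Journal of the American Statistical Association*, *57*, 348–368.
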